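# WHEN ARE THE PSEUDO TRUE PARAMETERS OF GENERALIZED LINEAR MODELS LINEARLY LINKED?

Claude

*Autonomous unpublished manuscript*

Weight-relaxed model averaging fits one regression to each of several disjoint groups of predictors and adds the fits with weights that need not sum to one. In linear regression, the slopes of each candidate model are a linear function of the slopes of the full model, and unit weights recover the full model when the groups are uncorrelated. We ask which generalized linear models, and which designs, share these properties. The setting is a steep one-parameter exponential family with canonical link, a nonsingular design and an intercept in every model.

We prove that a design with linearly linked slopes exists if and only if the family is of Tweedie type, and we characterize the designs. Unit weights recover all weak signals in Poisson regression exactly when the groups are independent. In gamma regression they do so exactly when the contributions of the groups add by Voiculescu's free convolution, and we construct an infinite-dimensional class of such bivariate designs.

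We then let the weights depend on the true parameter. Take a fixed design, a response bounded on one side and a group of at least two predictors. The parameters at which some real weights recover the full model form a null set, unless the family is Poisson and that group is independent of the rest. In logistic regression, no design allows weights in $[-1,1]$ to recover all weak signals.

*MSC2020 subject classifications.* Primary 62J12; secondary 62E10, 46L54.

*Key words and phrases.* Collapsibility, free convolution, model averaging, model misspecification, Tweedie family.

## 1. Introduction.

Frequentist model averaging is usually justified by showing that data-driven weights perform as well as the best weights [Hansen (2007), Zhang et al. (2016)]. For regression with many predictors, Ando and Li (2014) proposed to fit one candidate model to each of $M$ disjoint groups and to choose the weights from the hypercube $[0,1]^M$. Ando and Li (2017) extended the method to generalized linear models, proved that the pseudo true parameter of each candidate exists, and established the optimality of cross-validation. Nonasymptotic guarantees for related procedures are now available [Wan, Fang and Jiang (2025), Yu, Li and Zhang (2026)]. A comparison with the best average does not, however, tell us whether any average can reproduce the full model, which contains all the retained predictors. Wan, Fang and Jiang (2025) note that disjoint groups may introduce bias.

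In linear regression the matter is settled by the omitted variable formula [Cochran (1938)]. The slopes of a candidate are a linear function of the slopes of the full model, and the fits of orthogonal groups add up to the full fit. This is what makes weights near $(1,\dots,1)$ natural, and the arguments for relaxation in Remark 3 and Section 4.4 of Ando and Li (2017) all concern linear models. For other families, those authors identify as a main obstacle that the pseudo true parameters are not linearly linked. We ask whether this is always so.

The closest earlier work is on collapsibility. Gail, Wieand and Piantadosi (1984) showed that, when the omitted covariates are independent of the retained one, only linear and exponential regression are free of bias in general. Neuhaus and Jewell (1993) determined the direction of the bias for other links. Cox (2007) and Stanghellini and Doretti (2019) gave nonlinear versions of Cochran's formula. Li and Duan (1989) showed that elliptical designs preserve the direction of a slope vector under link violation. To our knowledge, the problem has not been studied with both the family and the design left unrestricted.

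Doing so produces new solutions. For example, if two predictors are uniform on a disk, then omitting one from a gamma regression leaves the slope of the other exactly unchanged. Theorem 1 shows that, among steep families with canonical link, a linear link can occur only for the normal family, the Poisson family and the families with variance function $\mu^q$, $q>1$, or $e^\mu$. It occurs for each of them. Theorem 2 characterizes the designs. Each family has its own notion of orthogonality, which is zero correlation for the normal, independence for the Poisson and free additivity for the gamma.

The oracle in model averaging may choose its weights after seeing the truth. Theorem 3 shows that this freedom almost never removes the bias for a fixed design, a response bounded on one side and groups of size at least two, apart from Poisson regression with independent groups. When such a design is replicated, the oracle loss grows linearly in the sample size even though the full model is correct. Theorem 4 gives a necessary condition, valid for general designs, for the hypercube to contain exact weights at all weak signals. Logistic regression violates it.

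Section 2 defines the problem and introduces our main tool. Section 3 classifies the families and designs, and Section 4 treats weights that depend on the truth. Section 5 concludes. Auxiliary results are proved in the Appendix.

*Notation.* Primes denote derivatives and $\top$ denotes transposition. We write $dK(X)[u]$ and $d^2K(X)[u,v]$ for the directional derivatives of $K$ at $X$.

## 2. Candidate models and the profile function.

### 2.1. *Setting.*

The working densities $\exp\{y\theta-b(\theta)+c(y)\}$ form a nondegenerate natural exponential family. Let $\Theta\neq\emptyset$ be the interior of its natural parameter space. On $\Theta$, the function $b$ is analytic and $b''>0$.

The predictor $\mathbf x\in\mathbb R^p$ is divided into groups $\mathbf x_1,\dots,\mathbf x_M$ of sizes $p_1,\dots,p_M$, with $M\ge2$. The *design* is the distribution of $\mathbf x$. A *fixed design* is the empirical distribution of finitely many points. The following conditions are assumed throughout.

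(E1) The family is steep: $|b'(\theta)|\to\infty$ at each finite endpoint of $\Theta$.

(E2) $E\mathbf x=\mathbf 0$, and the covariance matrix $\Sigma=(\Sigma_{kl})$ is nonsingular.

(E3) For $(\alpha,\boldsymbol\beta)$ in a neighborhood of $\Theta\times\{\mathbf 0\}$, we have $\alpha+\boldsymbol\beta^\top\mathbf x\in\Theta$ almost surely, and $Eb(\alpha+\boldsymbol\beta^\top\mathbf x)$ is a smooth function whose derivatives of all orders may be taken under the expectation.

Condition (E1) holds when the natural parameter space is open, as Ando and Li (2017) assume, and also for the inverse Gaussian family. Centering affects only intercepts. Condition (E3) holds for bounded $\mathbf x$, and it forces boundedness when $\Theta\ne\mathbb R$.

Let $(\alpha,\boldsymbol\beta)$ be the parameter of the full model. The pseudo true parameter $(\alpha_k,\boldsymbol\gamma_k)$ of the $k$th candidate solves

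$$
E\left[\{b'(\alpha+\boldsymbol\beta^\top\mathbf x)-b'(\alpha_k+\boldsymbol\gamma_k^\top\mathbf x_k)\}\begin{pmatrix}1\\ \mathbf x_k\end{pmatrix}\right]=\mathbf 0. \tag{2.1}
$$

The same equation applies if the full model is misspecified and $(\alpha,\boldsymbol\beta)$ is its own pseudo true parameter. A smooth solution exists for small $\boldsymbol\beta$ by the implicit function theorem, and it is unique by strict convexity.

We call the $k$th candidate *linearly linked* if $\boldsymbol\gamma_k$ is linear in $\boldsymbol\beta$ on a neighborhood of some point $(\alpha_0,\mathbf 0)$, with coefficients that may depend on $\alpha$. Differentiating (2.1) at $\boldsymbol\beta=\mathbf 0$ shows that the link can only be Cochran's formula,

$$
\boldsymbol\gamma_k=\boldsymbol\beta_k+\Sigma_{kk}^{-1}\sum_{l\ne k}\Sigma_{kl}\boldsymbol\beta_l. \tag{2.2}
$$

We call $\mathbf w\in\mathbb R^M$ *exact* at $(\alpha,\boldsymbol\beta)$ if $\sum_kw_k(\alpha_k+\boldsymbol\gamma_k^\top\mathbf x_k)$ equals $\alpha+\boldsymbol\beta^\top\mathbf x$ up to an additive constant. Equivalently, $\boldsymbol\beta_k=w_k\boldsymbol\gamma_k$ for every $k$.

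Replacing $b(\theta)$ by $Cb(c\theta+c_0)$ plus an affine function, with $C>0$ and $c\neq0$, rescales all slopes by a common factor. We regard such families as *equivalent*.

### 2.2. *The profile function.*

Let $\mathcal X$ and $\mathcal X_k$ be the spaces of linear forms in $\mathbf x$ and $\mathbf x_k$, with covariance as the inner product. Let $H_k$ be the orthogonal projection onto $\mathcal X_k$. Writing $X=\boldsymbol\beta^\top\mathbf x$ and $X_k=\boldsymbol\gamma_k^\top\mathbf x_k$, formula (2.2) becomes $X_k=H_kX$.

For $\eta\in\Theta$ and small $X$, define $a=a(\eta,X)$ by

$$
Eb'(a+X)=b'(\eta), \tag{2.3}
$$

and put

$$
K_\eta(X)=E\{b(a+X)-b(\eta)-b'(\eta)(a+X-\eta)\}. \tag{2.4}
$$

Thus $\eta$ is the intercept-only fit to the model $a+X$, and $K_\eta(X)$ is the mean Kullback–Leibler (KL) distance between the two. Near $X=0$ we may use $(\eta,X)$ as coordinates in place of $(\alpha,X)$.

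**LEMMA 1.** *For small $X$, the following hold.*

(i) *With $W=b''(a+X)$,*

$$
dK_\eta(X)[u]=E[u\,b'(a+X)],\qquad \partial_\eta K_\eta(X)=b''(\eta)(\eta-a),
$$

$$
d^2K_\eta(X)[u,v]=E[Wuv]-E[Wu]E[Wv]/E[W].
$$

(ii) *If $\alpha=a(\eta,X)$, then $\alpha_k=a(\eta,X_k)$, and $X_k$ is the unique small element of $\mathcal X_k$ such that $dK_\eta(X_k)[u]=dK_\eta(X)[u]$ for all $u\in\mathcal X_k$.*

(iii) *If $u,v\in\mathcal X$ are uncorrelated and have unit variance, then*

$$
\partial_s^2\partial_t^2K_\eta(su+tv)\big|_{s=t=0}=E[u^2v^2]\,b''''(\eta)-b'''(\eta)^2/b''(\eta).
$$

By part (ii), the $k$th candidate is linearly linked if and only if

$$
dK_\eta(X)[u]=dK_\eta(H_kX)[u],\qquad u\in\mathcal X_k, \tag{2.5}
$$

for all small $X$ and all $\eta$ in some open interval.

## 3. Families and designs that admit a linear link.

### 3.1. *The families.*

**THEOREM 1.** *If at least one candidate is linearly linked, then the family is equivalent to one of the following:*

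(N) $b''(\theta)=1$ *on* $\mathbb R$;

(P) $b''(\theta)=e^\theta$ *on* $\mathbb R$;

(T$_\lambda$) $b''(\theta)=(-\theta)^{-\lambda}$ *on* $(-\infty,0)$, *for some* $\lambda\ge1$.

*Conversely, each of these families has a design for which all candidates are linearly linked.*

Families (N) and (P) are the normal and the Poisson. For $\lambda>1$, (T$_\lambda$) is the Tweedie family with variance function proportional to $\mu^{\lambda/(\lambda-1)}$, and (T$_1$) has variance function $e^\mu$ [Jørgensen (1997)]. The gamma family has $\lambda=2$ and the inverse Gaussian has $\lambda=3/2$.

The converse uses the following designs. For an integer $d<2\lambda$, let $P_{\lambda,d}$ be the law on the unit ball of $\mathbb R^d$ with density proportional to $(1-\|\mathbf x\|^2)^{\lambda-d/2-1}$. For $d=2\lambda$, let it be uniform on the unit sphere. These laws are spherically symmetric, each coordinate has variance $1/(2\lambda)$, and the $j$-dimensional marginals are $P_{\lambda,j}$.

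**LEMMA 2.** *In the family* (T$_\lambda$)*, let $\mathbf x\sim P_{\lambda,d}$ and $\theta=-r(1+\|\mathbf t\|^2-2\mathbf t^\top\mathbf x)$, where $r>0$ and $\|\mathbf t\|<1$. Then*

$$
Eb'(\theta)=b'(-r),\qquad E[b'(\theta)\mathbf x]=r^{1-\lambda}\mathbf t/\lambda .
$$

**PROOF OF THEOREM 1.** Let candidate $k$ be linearly linked. Take $u\in\mathcal X_k$ and $v\perp\mathcal X_k$, both of unit variance. Since $H_k(su+tv)=su$, equation (2.5) gives

$$
\partial_s\partial_tK_\eta(su+tv)=0 \tag{3.1}
$$

for small $s,t$. Put $f=b''$ and $\rho=E[u^2v^2]$. By Lemma 1(iii),

$$
\rho ff''=(f')^2 \tag{3.2}
$$

on an interval, and hence on $\Theta$ by analyticity.

If $\rho=0$, then $f$ is constant. If $\rho=1$, then $(\log f)''=0$. Otherwise $(f^{1-1/\rho})''=0$. So $f$ is constant, exponential, or equal to $C|\theta-\theta_*|^{-\lambda}$ with $\theta_*\notin\Theta$ and $\lambda=\rho/(1-\rho)$.

By (E1), $f$ is not integrable near any finite endpoint of $\Theta$. In the first two cases this gives $\Theta=\mathbb R$. In the third case $\Theta$ has a finite endpoint, which can only be $\theta_*$, and we must have $\lambda\ge1$.

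For the converse, every design works for (N), and independent bounded groups work for (P). For (T$_\lambda$), take $\mathbf x\sim P_{\lambda,p}$ with $2\le p\le2\lambda$. Every linear predictor with $\alpha<-\|\boldsymbol\beta\|$ has the form in Lemma 2, with $\boldsymbol\beta=2r\mathbf t$. Applying the lemma to both $\mathbf x$ and $\mathbf x_k$ shows that $-r(1+\|\mathbf t_k\|^2-2\mathbf t_k^\top\mathbf x_k)$ solves (2.1). Hence $\boldsymbol\gamma_k=\boldsymbol\beta_k$. □

**REMARK 1.** The last construction is valid for strong as well as weak signals. For inverse Gaussian regression on the sphere in $\mathbb R^3$, the mean response is proportional to $1/\|\mathbf x-\mathbf t\|$, and the first identity in Lemma 2 is Newton's shell theorem.

**REMARK 2.** In the family (T$_\lambda$), equation (3.2) requires

$$
E[u^2v^2]=\lambda/(\lambda+1)<1. \tag{3.3}
$$

Thus $u$ and $v$ are uncorrelated but dependent. This explains why these solutions do not appear in the setting of Gail, Wieand and Piantadosi (1984).

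### 3.2. *The designs.*

For small $X$, let $\Lambda(X)=\eta_0-a(\eta_0,X)$, where $\eta_0=0$ for (P) and $\eta_0=-1$ for (T$_\lambda$). This is the amount by which the intercept must be lowered to preserve the mean response when $X$ is added. For (P), $\Lambda(X)=\log Ee^X$. For (T$_\lambda$), it is determined by

$$
E\{1+\Lambda(X)-X\}^{1-\lambda}=1, \tag{3.4}
$$

read as $E\log\{1+\Lambda(X)-X\}=0$ when $\lambda=1$. Related transforms appear in free probability [Bryc (2009), Demni (2009)].

Let $\mathcal U_k$ consist of the forms in $\mathcal X_k$ that are uncorrelated with all other groups, and let $\mathcal Z_k$ be its orthogonal complement in $\mathcal X_k$. Put $\mathcal Z=\mathcal Z_1+\dots+\mathcal Z_M$. Then $\mathcal X$ is the orthogonal sum of $\mathcal Z,\mathcal U_1,\dots,\mathcal U_M$. Let $\mathbf z$ be a random vector whose $d$ coordinates form an orthonormal basis of $\mathcal Z$. It carries all the correlation between groups.

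**THEOREM 2.** *In the families* (P) *and* (T$_\lambda$)*, all candidates are linearly linked if and only if both of the following hold.*

(a) *For all small $Z\in\mathcal Z$ and $U_k\in\mathcal U_k$,*

$$
\Lambda(Z+U_1+\dots+U_M)=\Lambda(Z)+\Lambda(U_1)+\dots+\Lambda(U_M).
$$

(b) *For* (P)*, $\mathbf z$ is standard normal. For* (T$_\lambda$)*, $d\le2\lambda$ and $\mathbf z/\sqrt{2\lambda}\sim P_{\lambda,d}$.*

Condition (b) is empty if the groups are uncorrelated. At the other extreme, $\mathcal Z=\mathcal X$, the theorem determines the design up to a linear transformation. Gamma regression can then have at most four predictors, and inverse Gaussian regression at most three.

**PROOF OF THEOREM 2.** *Step* 1. Fix $\eta$ and put $N(X)=K_\eta(X)-\tfrac12b''(\eta)EX^2$. Then $N$, $dN$ and $d^2N$ vanish at $0$. The quadratic term satisfies (2.5), so (2.5) holds for $K_\eta$ if and only if it holds for $N$. We claim that it holds for every $k$ if and only if

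$$
N(Z+U_1+\dots+U_M)=N(U_1)+\dots+N(U_M). \tag{3.5}
$$

For $X=Z+\sum_lU_l$, we have $H_kX=H_kZ+U_k$ and $H_kZ\in\mathcal Z_k$. Under (3.5), the derivative $dN(X)[u]$ for $u\in\mathcal X_k$ depends on $X$ only through $U_k$. This component is shared by $X$ and $H_kX$, which gives (2.5).

Conversely, let $u\in\mathcal X_k$ and $v\in\mathcal X_l$ with $l\ne k$. Differentiating (2.5) for each of the two candidates gives

$$
d^2N(H_kX)[u,H_kv]=d^2N(X)[u,v]=d^2N(H_lX)[H_lu,v].
$$

By (E2), the map $X\mapsto(H_1X,\dots,H_MX)$ is a linear bijection onto $\mathcal X_1\times\dots\times\mathcal X_M$. We may therefore prescribe $H_kX$ and take $H_lX=0$, so the left-hand side vanishes identically.

The forms $H_kv$ span $\mathcal Z_k$ as $l$ and $v$ vary. Hence, on $\mathcal X_k$, the derivative of $N$ in any direction of $\mathcal Z_k$ is constant, and so is zero. Thus $N(Z_k+U_k)=N(U_k)$ for $Z_k\in\mathcal Z_k$. By (2.5), the two sides of (3.5) now have the same derivative in every direction $u\in\mathcal X_k$, for every $k$. They agree at $0$, which proves the claim.

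*Step* 2. For (P), we have $K_\eta=e^\eta\Lambda$. For (T$_\lambda$), the function $b(r\theta)-r^{2-\lambda}b(\theta)$ is affine in $\theta$, so

$$
a(-r,rX)=r\,a(-1,X),\qquad K_{-r}(rX)=r^{2-\lambda}K_{-1}(X).
$$

Differentiating at $r=1$ and using Lemma 1(i), we obtain

$$
\Lambda(X)=dK_{-1}(X)[X]+(\lambda-2)K_{-1}(X).
$$

Both functions are analytic because $\mathbf x$ is bounded. Their Taylor terms of degree $j\ge2$ differ by the nonzero factor $j+\lambda-2$.

In either family, then, (3.5) holds for one $\eta$ if and only if it holds for all $\eta$. It is also equivalent to the same identity for $\Lambda$ minus its quadratic term. That term is proportional to $EX^2$, and $Z,U_1,\dots,U_M$ are uncorrelated. So (3.5) is equivalent to (a) together with the requirement that $\Lambda$ be quadratic on $\mathcal Z$.

*Step* 3. For (P), this requirement says that $\mathbf z$ is normal. For (T$_\lambda$), let $S\sim P_{\lambda,1}$. Lemma 2 gives $\Lambda(2tS)=t^2$.

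The function $t\mapsto\Lambda(tZ)$ determines the law of a bounded variable $Z$. Indeed, the coefficient of $t^j$ in (2.3), with $X=tZ$, expresses $b^{(j+1)}(-1)EZ^j$ in terms of this function and lower moments, and $b^{(j+1)}(-1)\neq0$.

Hence $\Lambda$ is quadratic on $\mathcal Z$ if and only if every $Z\in\mathcal Z$ of unit variance has the law of $\sqrt{2\lambda}\,S$. In that case $\|\mathbf z\|^2\le2\lambda$ almost surely, so $d=E\|\mathbf z\|^2\le2\lambda$. The Cramér–Wold theorem now gives the equivalence with (b). □

### 3.3. *Exact averaging with constant weights.*

For a bounded variable $U$, let $G_U(z)=E(z-U)^{-1}$, and define $R_U$ near $0$ by $G_U\{1/t+R_U(t)\}=t$. The coefficients in $R_U(t)=\sum_{j\ge1}\kappa_jt^{j-1}$ are the free cumulants. The free convolution of compactly supported laws is the law whose $R$-transform is the sum of theirs [Voiculescu (1986)].

**COROLLARY 1.** *A constant vector $\mathbf w$ is exact on a neighborhood of some point $(\alpha_0,\mathbf 0)$ if and only if $\mathbf w=(1,\dots,1)^\top$ and, up to equivalence, one of the following holds:*

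(i) *the family is normal and the groups are uncorrelated;*

(ii) *the family is Poisson and the groups are mutually independent;*

(iii) *the family is* (T$_\lambda$) *and $\Lambda(\sum_kU_k)=\sum_k\Lambda(U_k)$ for all small $U_k\in\mathcal X_k$.*

*For the gamma family,* (iii) *says that the law of $\sum_kU_k$ is the free convolution of the laws of $U_1,\dots,U_M$, for all $U_k\in\mathcal X_k$.*

**PROOF.** Exactness gives $\boldsymbol\gamma_k=\boldsymbol\beta_k/w_k$, which is a linear link. By (2.2), $w_k=1$ and the groups are uncorrelated. Now apply Theorems 1 and 2 with $\mathcal Z=\{0\}$. For the converse, each of (i)–(iii) makes the groups uncorrelated; in (iii) this follows from the quadratic term of $\Lambda$. Theorem 2, or least squares in case (i), then gives $\boldsymbol\gamma_k=\boldsymbol\beta_k$.

When $\lambda=2$, equation (3.4) reads $G_U[\{1+\Lambda(tU)\}/t]=t$. Thus $\Lambda(tU)=tR_U(t)$. □

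The sufficiency of (i) and (ii) is classical. In all three cases $a(\eta,X)-\eta$ is additive over groups, so

$$
\alpha+\boldsymbol\beta^\top\mathbf x-\eta=\sum_{k=1}^M(\alpha_k+\boldsymbol\gamma_k^\top\mathbf x_k-\eta).
$$

Unit weights therefore recover the intercept too, provided the natural parameter is measured from the intercept-only fit.

**REMARK 3.** In case (iii), choose $u_k\in\mathcal X_k$ of unit variance and put $m_4=M^{-1}\sum_kEu_k^4$. Expanding $\operatorname{Var}(\sum_ku_k^2)\ge0$ and using (3.3) gives

$$
M\le(\lambda+1)m_4-\lambda .
$$

Equality holds for the coordinates of the uniform law on a sphere, with $M=2\lambda$. Hence, for predictors of bounded kurtosis, only the normal and Poisson families allow exact constant weights with arbitrarily many groups.

In Poisson regression, given marginal laws have exactly one coupling that makes unit weights exact, namely the independent one. Free convolution describes sums of noncommuting operators, so it is not evident that ordinary random variables can realize it beyond the examples in Lemma 2. The next result shows that they can for all marginals near the semicircle law.

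**PROPOSITION 1.** *There is an $\varepsilon>0$ with the following property. Let $\nu_1,\nu_2$ be compactly supported laws with mean $0$, variance $1$ and free cumulants satisfying $|\kappa_j|\le\varepsilon^{j-2}$ for $j\ge3$. Then exactly one bivariate design with marginals $\nu_1,\nu_2$ satisfies condition* (iii) *for the gamma family.*

For example, the hypothesis holds for the standardized $N$-fold free convolution of any nondegenerate bounded law when $N$ is large.

## 4. Weights that depend on the true parameter.

### 4.1. *Fixed designs.*

For a fixed design, let $B$ be the open convex set of parameters $(\alpha,\boldsymbol\beta)$ whose linear predictor lies in $\Theta$ at every design point. We call these parameters admissible. We use the following known fact.

(F) If $\mathbf z_1,\dots,\mathbf z_n$ do not lie in an affine hyperplane, then the mean map
$$(\alpha,\boldsymbol\gamma)\mapsto\sum_ib'(\alpha+\boldsymbol\gamma^\top\mathbf z_i)(1,\mathbf z_i^\top)^\top$$
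is a bijection from the admissible parameters onto the open convex set $\{\sum_i\mu_i(1,\mathbf z_i^\top)^\top:\mu_i\in b'(\Theta)\}$.

For an open natural parameter space, this is Theorem 1 of Ando and Li (2017) and its corollary. For steep families, see Barndorff-Nielsen (1978), Theorem 9.2. The Jacobian is positive definite, so the inverse is analytic. In particular, $\boldsymbol\gamma_k$ is analytic on all of $B$.

**THEOREM 3.** *Suppose the design is fixed, $b'(\Theta)$ is bounded on at least one side, and $p_k\ge2$.*

(i) *If the family is equivalent to the Poisson and $\mathbf x_k$ is independent of the remaining predictors under the design, then $\boldsymbol\gamma_k=\boldsymbol\beta_k$ throughout $B$.*

(ii) *In every other case, $\boldsymbol\gamma_k$ and $\boldsymbol\beta_k$ are linearly independent outside a relatively closed subset of $B$ of Lebesgue measure zero. Outside that set, no $\mathbf w\in\mathbb R^M$ is exact.*

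The condition on $b'(\Theta)$ covers binary, count and positive responses. The proof concentrates the mean response on a face of the design, where the weight is forced to equal one. The following lemma then applies to that face.

**LEMMA 3.** *If the design is fixed and some candidate is linearly linked, then the family is equivalent to the normal or the Poisson.*

**PROOF OF THEOREM 3.** Part (i) follows by factorizing the expectations in (2.1). For (ii), the $2\times2$ minors of $(\boldsymbol\beta_k,\boldsymbol\gamma_k)$ are analytic on $B$. Their common zero set is therefore either a relatively closed null set or all of $B$. Assume the latter, so that $\boldsymbol\gamma_k$ is a multiple of $\boldsymbol\beta_k$ whenever $\boldsymbol\beta_k\neq\mathbf 0$. We show that case (i) holds.

*Step* 1. After passing to an equivalent family, we may assume $\inf b'(\Theta)=0$. By (E1), $\inf\Theta=-\infty$. Thus $b'>0$ and $b'(\theta)\to0$ as $\theta\to-\infty$.

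Let $\mathbf u$ consist of two predictors from group $k$, and let $z$ be a predictor from another group. Consider true linear predictors that are affine in $(\mathbf u,z)$, with nonzero slope in $\mathbf u$. By assumption, the fit of candidate $k$ then involves only $\mathbf u$. So it is also the fit of the model with predictors $\mathbf u$.

The convex hull of the design points $(\mathbf u,z)$ is a three-dimensional polytope. It has at least four facets, so it has a facet $F$ on which $z$ is not constant. Let

$$
\zeta=\zeta_0+\boldsymbol\nu^\top\mathbf u+\nu_zz
$$

vanish on $F$ and be positive at the other design points. Then $\boldsymbol\nu\ne\mathbf 0$. For any affine function $\ell$ with values in $\Theta$ on $F$, the linear predictor $\theta_T=\ell-T\zeta$ is admissible for large $T$. As $T\to\infty$, the mean $b'(\theta_T)$ stays equal to $b'(\ell)$ on $F$ and tends to $0$ off $F$.

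*Step* 2. We show that $\nu_z=0$. Otherwise $\mathbf u$ is an affine coordinate system on $F$. By (F), applied to the points in $F$, the limits

$$
\lim_{T\to\infty}E[b'(\theta_T)(1,\mathbf u^\top)^\top]=E[1_F\,b'(\ell)(1,\mathbf u^\top)^\top]
$$

fill an open set as $\ell$ varies. This set lies in the closure of the range of the mean map of the model with predictors $\mathbf u$. That range is open and convex, so it contains the set.

The slope fitted to $\theta_T$ is parallel to a vector that converges to $\boldsymbol\nu$. By continuity of the inverse mean map, every mean vector in our open set has a slope parallel to $\boldsymbol\nu$. This is impossible, because the inverse mean map takes open sets to open sets.

*Step* 3. Now $\zeta$ is affine in $\mathbf u$. Choose a linear form $\xi$ in $\mathbf u$ that is not a multiple of $\boldsymbol\nu^\top\mathbf u$. Then $(\xi,z)$ are coordinates on $F$. For $\ell=\alpha+s\xi+tz$, the fit of the candidate has the form

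$$
\tilde\theta_T=a_T+c_T(s\xi-T\zeta).
$$

Equation (2.1) gives

$$
E[\zeta\,b'(\tilde\theta_T)]=E[\zeta\,b'(\theta_T)]\longrightarrow0, \tag{4.1}
$$

so $b'(\tilde\theta_T)\to0$ off $F$. The equations for $1$ and $\xi$ then yield

$$
E[1_F\,b'(a_T+c_Ts\xi)(1,\xi)^\top]\longrightarrow E[1_F\,b'(\ell)(1,\xi)^\top].
$$

By (F), $(a_T,c_Ts)$ converges to the pseudo true parameter of the regression on $\xi$ under the design formed by the points in $F$. In particular,

$$
\tilde\theta_T-\theta_T=O(1)-(c_T-1)T\zeta .
$$

Since $b'$ is strictly increasing, the equality in (4.1) prevents this difference from having the same strict sign at all design points off $F$. Hence $(c_T-1)T$ is bounded, and $c_T\to1$.

The pseudo true slope on $F$ is therefore $s$, for all admissible $(\alpha,s,t)$. This is a linear link for the fixed design on $F$ with groups $\xi$ and $z$. By Lemma 3 the family is Poisson, since the normal family has $b'(\Theta)=\mathbb R$.

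*Step* 4. It remains to prove independence. Fix a linear form $v$ in the other groups, write $\mathbf s=\boldsymbol\beta_k$, and put

$$
\psi(\mathbf s,t)=\nabla_{\mathbf s}\log E\exp(\mathbf s^\top\mathbf x_k+tv).
$$

The candidate slope $\boldsymbol\gamma(\mathbf s,t)$ satisfies $\psi(\boldsymbol\gamma(\mathbf s,t),0)=\psi(\mathbf s,t)$ and $\boldsymbol\gamma(\mathbf s,0)=\mathbf s$.

Suppose it depends on $t$. By analyticity, there is a least $j\ge1$ for which $\boldsymbol\delta(\mathbf s)=\partial_t^j\boldsymbol\gamma(\mathbf s,0)$ is not identically zero. Differentiating $j$ times gives

$$
\boldsymbol\delta(\mathbf s)=\{\nabla_{\mathbf s}\psi(\mathbf s,0)\}^{-1}\partial_t^j\psi(\mathbf s,0).
$$

Thus $\delta_i=e_i/e_0$, where $e_0,e_1,\dots,e_{p_k}$ are finite linear combinations, with constant coefficients, of exponentials $\exp(\mathbf c^\top\mathbf s)$.

Because $\boldsymbol\gamma$ is parallel to $\mathbf s$, we have $s_ie_m-s_me_i\equiv0$ for $i\ne m$. The functions $s_i\exp(\mathbf c^\top\mathbf s)$, for distinct pairs $(i,\mathbf c)$, are linearly independent. As $p_k\ge2$, all of $e_1,\dots,e_{p_k}$ vanish, which is a contradiction.

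So $\psi$ is free of $t$, and the moment generating function of $(\mathbf x_k,v)$ factorizes for every $v$. □

**COROLLARY 2.** *In case* (ii) *of Theorem 3, fix a parameter outside the null set. Replicate the design to obtain $n$ independent responses from the full model. Let $L(\mathbf w,w_0)$ be the KL loss, summed over the $n$ observations, of the weighted sum of the candidates' maximum likelihood fits plus a constant $w_0$. Then, for some $c>0$,*

$$
P\Big\{\inf_{\mathbf w\in\mathbb R^M,\ w_0\in\mathbb R}L(\mathbf w,w_0)\ge cn\Big\}\to1 .
$$

**PROOF.** By the law of large numbers and (F), $\hat{\boldsymbol\gamma}_k\to\boldsymbol\gamma_k$ in probability. With probability tending to one, the distance from $\boldsymbol\beta_k$ to the line spanned by $\hat{\boldsymbol\gamma}_k$ therefore exceeds some fixed $\delta>0$. The KL loss per observation is a fixed convex function of the full parameter and vanishes only at the truth. It is thus bounded away from zero outside a ball of radius $\delta$. □

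By comparison, the maximum likelihood fit of the full model has loss $O_p(1)$. There are only finitely many partitions of the predictors. For non-Poisson families, the corollary therefore also holds, outside a larger null set, when the partition is chosen from the data among those with at least two groups and some group of size at least two.

**REMARK 4.** The assumptions on group size and design cannot simply be dropped. A nonzero scalar slope can always be rescaled. For independent normal groups, $\boldsymbol\gamma_k$ is parallel to $\boldsymbol\beta_k$ in logistic regression by Li and Duan (1989). In these cases the remaining question is whether the exact weights lie in the hypercube.

### 4.2. *The hypercube constraint.*

We return to general designs and allow the larger weight set $[-1,1]^M$ discussed by Ando and Li (2017).

**THEOREM 4.** *Suppose that at every $(\alpha,\boldsymbol\beta)$ near $(\alpha_0,\mathbf 0)$ some $\mathbf w\in[-1,1]^M$ is exact. Then the groups are uncorrelated. Moreover, for unit-variance forms $u,v$ from different groups and all $\eta$ near $\alpha_0$,*

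$$
E[u^2v^2]\,b''(\eta)b''''(\eta)\ge b'''(\eta)^2. \tag{4.2}
$$

*In particular, $b''''(\alpha_0)\ge0$.*

**PROOF.** Let $u\in\mathcal X_k$ and $Q(s,t)=K_\eta(su+tv)$. For $X=su+tv$ with $s\neq0$, exactness gives $X_k=g(s,t)u$ with $|g(s,t)|\ge|s|$. The function $g(s,\cdot)$ is continuous and $g(s,0)=s$, so $g$ has the sign of $s$.

Lemma 1(ii) gives $Q_s(s,t)=Q_s(g,0)$, and $Q_s(\cdot,0)$ is increasing. Hence

$$
s\{Q_s(s,t)-Q_s(s,0)\}\ge0 .
$$

The left-hand side is minimized at $t=0$, so $Q_{st}(s,0)=0$ and $sQ_{stt}(s,0)\ge0$. Letting $s\to0$ from both sides gives $E[uv]=0$, $Q_{stt}(0,0)=0$ and $Q_{sstt}(0,0)\ge0$. By Lemma 1(iii), the last inequality is (4.2).

If $E[u^2v^2]>0$, then (4.2) gives $b''''(\alpha_0)\ge0$. Otherwise it forces $b'''=0$ near $\alpha_0$, and $b''''(\alpha_0)=0$. □

For logistic regression, $b''''=V(1-6V)$ with $V=\mu(1-\mu)$. This is negative when the baseline success probability is between $0.212$ and $0.788$. In that range, every design has arbitrarily weak signals for which no weights in $[-1,1]^M$ are exact. Attenuation under independence is familiar [Neuhaus and Jewell (1993)], and Theorem 4 shows that no dependence between the groups can make the hypercube sufficient.

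Every bounded response has such a range of baselines, because a positive integrable function $b''$ on $\mathbb R$ cannot be convex.

## 5. Conclusion.

Among steep families with canonical link and an intercept, the pseudo true parameters can be linearly linked precisely in the Tweedie families. With a fixed design, only the normal and Poisson families remain. For binary responses, relaxed weights may still predict well by reducing variance, but the exact recovery that motivates them in linear regression is unavailable within the hypercube. Theorem 4 gives a reason to allow weights above one. Theorem 3 shows that, for a fixed design with a group of two or more predictors, some bias almost always survives even then.

Several questions remain open. Theorem 3 does not cover responses that are unbounded on both sides. Proposition 1 treats only two predictors with marginals near the semicircle law. Noncanonical links would need a different argument, since (2.1) no longer applies.

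## APPENDIX

**PROOF OF LEMMA 1.** By (2.3), the derivative of the right-hand side of (2.4) with respect to $a$ is zero. This gives the two first derivatives in (i). Differentiating (2.3) gives $da[v]=-E[Wv]/E[W]$, and the second derivative follows.

For (ii), the first component of (2.1) says that $\alpha_k=a(\eta,X_k)$. The other components then equate the stated derivatives. Uniqueness holds because $d^2K_\eta$ is positive definite.

For (iii), evaluate all derivatives of $b$ at $\eta$. Equation (2.3) gives $a-\eta=-b'''EX^2/(2b'')+O(\|X\|^3)$. Substituting this into the Taylor expansion of (2.4),

$$
K_\eta(X)=\frac{b''}2EX^2+\frac{b'''}6EX^3+\frac{b''''}{24}EX^4-\frac{(b''')^2}{8b''}(EX^2)^2+O(\|X\|^5).
$$

For $X=su+tv$, the coefficient of $s^2t^2$ is $\{b''''E[u^2v^2]-(b''')^2/b''\}/4$. □

**PROOF OF LEMMA 2.** Since $b'(r\theta)-r^{1-\lambda}b'(\theta)$ is constant in $\theta$, it suffices to take $r=1$. The law $P_{\lambda,1}$ has density proportional to $(1-s^2)^{\lambda-3/2}$. Its orthogonal polynomials are the Gegenbauer polynomials $C_j^{\lambda-1}$ for $\lambda>1$ and the Chebyshev polynomials $T_j$ for $\lambda=1$. For $|t|<1$, their generating functions are [Szegő (1975)]

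$$
(1-2ts+t^2)^{1-\lambda}=\sum_{j\ge0}C_j^{\lambda-1}(s)t^j,\qquad -\log(1-2ts+t^2)=2\sum_{j\ge1}T_j(s)\frac{t^j}{j},
$$

uniformly in $s\in[-1,1]$. In either case,

$$
b'(-1-t^2+2ts)=b'(-1)+2ts+\text{terms orthogonal to }1\text{ and }s.
$$

Write $\mathbf t=t\mathbf e$ with $\|\mathbf e\|=1$, and put $S=\mathbf e^\top\mathbf x$. Then $Eb'(\theta)=b'(-1)$ and $E[b'(\theta)S]=2tES^2=t/\lambda$. By spherical symmetry, $E[b'(\theta)\mathbf x]$ is parallel to $\mathbf e$. □

**PROOF OF LEMMA 3.** By Theorem 1, we need only exclude (T$_\lambda$). Take $u,v$ as in (3.1), and let $(u_i,v_i)$ be their distinct values, with probabilities $m_i$. By Lemma 1(i), equation (3.1) becomes

$$
\sum_{i<j}m_im_j(u_i-u_j)(v_i-v_j)\ell_i^{-\lambda}\ell_j^{-\lambda}=0, \tag{A.1}
$$

where $\ell_i=\ell(u_i,v_i)$ and $\ell$ ranges over an open set of affine functions. By analyticity, (A.1) holds for every affine $\ell$ that is positive on the support.

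Let $(u_0,v_0)$ be a vertex of the convex hull of the support. Take $\ell$ vanishing there and positive at the other points. Apply (A.1) to $\ell+\epsilon$, multiply by $\epsilon^\lambda$ and let $\epsilon\downarrow0$. This gives

$$
\sum_{j\ne0}c_j=0,\qquad c_j=m_j(u_j-u_0)(v_j-v_0)\ell_j^{-\lambda}.
$$

Let $\tilde\ell$ be a second affine function vanishing at the vertex, not a multiple of $\ell$, and put $s_j=\tilde\ell_j/\ell_j$. Replacing $\ell$ by $\ell-t\tilde\ell$ gives $\sum_jc_j(1-ts_j)^{-\lambda}=0$ for small $t$. Hence $\sum_jc_js_j^q=0$ for all integers $q\ge0$. By the Vandermonde determinant, the $c_j$ sum to zero over each set of indices sharing a value of $s_j$.

The points in such a set lie on one ray from the vertex, so their $c_j$ have a common sign. Therefore every $c_j$ is zero. It follows that any two vertices share their $u$-coordinate or their $v$-coordinate.

The hull is two-dimensional and so has three noncollinear vertices. Two of the three pairs must share the same kind of coordinate, which makes the three vertices collinear. This is a contradiction. □

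**PROOF OF PROPOSITION 1.** Condition (iii) specifies the law of every linear form, so uniqueness follows from the Cramér–Wold theorem.

For existence, let $A_1,A_2$ be free bounded self-adjoint operators with laws $\nu_1,\nu_2$ under a faithful trace $\tau$. Put

$$
\varphi(\boldsymbol\xi)=\tau[\exp\{-i(\xi_1A_1+\xi_2A_2)\}].
$$

It suffices to show that $\varphi$ is the Fourier transform of a compactly supported probability density. Its inverse transform is the Wigner distribution of $(A_1,A_2)$; see Anderson (1969) and Schwonnek and Werner (2018). For matrices in a faithful state, that distribution is nonnegative only when the matrices commute.

*Step* 1. This step follows the analysis of $R$-transforms near the semicircle law in Bercovici and Voiculescu (1995). For a unit vector $\omega$, let $\nu_\omega$ be the law of $\omega_1A_1+\omega_2A_2$, with Cauchy transform $G_\omega$. Its free cumulants $\kappa_j$ obey the same bounds as those of $\nu_1$ and $\nu_2$. Near infinity, $G_\omega$ is the inverse of

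$$
J(g)=1/g+g+\sum_{j\ge3}\kappa_jg^{j-1}.
$$

Put $g=\varrho e^{-i\phi}$ with $0<\phi<\pi$, and $c=\cos\phi$. In terms of the Chebyshev polynomials $T_j$ and $U_j$,

$$
\frac{\operatorname{Im}J(g)}{\sin\phi}=\frac1\varrho-\varrho-\sum_{j\ge3}\kappa_j\varrho^{j-1}U_{j-2}(c),
$$

$$
\operatorname{Re}J(g)=\Big(\frac1\varrho+\varrho\Big)c+\sum_{j\ge3}\kappa_j\varrho^{j-1}T_{j-1}(c).
$$

Both sums and their first derivatives are $O(\varepsilon)$ on $[0,2]\times[-1,1]$, uniformly in $\omega$. For small $\varepsilon$, the first expression is strictly decreasing in $\varrho\in(0,2]$. It vanishes on a curve $\varrho(c)=1+O(\varepsilon)$ with $\varrho'(c)=O(\varepsilon)$. Along this curve, both $J$ and $\operatorname{Re}g$ are strictly increasing in $c$.

The function $J$ maps the Jordan domain $\Omega_\omega=\{g:\operatorname{Im}g<0,\ \varrho<\varrho(c)\}$ into the upper half-plane, and maps its boundary into $\mathbb R\cup\{\infty\}$. It is thus a proper map. Its degree is one, because its only pole in $|g|\le2$ is simple. Its inverse is $G_\omega$, which extends continuously to $\mathbb R$ by Carathéodory's theorem.

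Consequently $G_\omega$ is one-to-one and $|G_\omega|\le2$. The support of $\nu_\omega$ is the interval $I_\omega$ onto which $J$ maps the curve, and $\operatorname{Re}G_\omega$ is increasing on $I_\omega$.

*Step* 2. For $\operatorname{Im}z>0$,

$$
G_\omega'(z)=\int_0^\infty re^{irz}\varphi(r\omega)\,dr. \tag{A.2}
$$

By Plancherel's theorem and Step 1,

$$
\pi\int_0^\infty r|\varphi(r\omega)|^2dr=\iint_{\operatorname{Im}z>0}|G'_\omega|^2=\operatorname{area}(\Omega_\omega)\le2\pi .
$$

So $\varphi$ is the Fourier transform of a function $q\in L^2(\mathbb R^2)$, which is real because $\varphi(-\boldsymbol\xi)=\overline{\varphi(\boldsymbol\xi)}$.

The function $\varphi$ is entire. By the Lie product formula, $|\varphi(\boldsymbol\xi+i\boldsymbol\upsilon)|\le e^{h(\boldsymbol\upsilon)}$, where $h(\boldsymbol\upsilon)$ is the largest spectral value of $\upsilon_1A_1+\upsilon_2A_2$. This $h$ is the support function of the compact convex set

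$$
C=\{\mathbf x:\omega^\top\mathbf x\in I_\omega\text{ for all }\omega\}.
$$

By the Paley–Wiener–Schwartz theorem, $q$ vanishes outside $C$. Hence $q$ is integrable, with integral $\varphi(\mathbf 0)=1$.

*Step* 3. Let $q_y$ be the inverse Fourier transform of $e^{-y\|\boldsymbol\xi\|}\varphi(\boldsymbol\xi)$. Then $q_y\to q$ in $L^2$ as $y\downarrow0$. Polar coordinates and (A.2) give

$$
q_y(\mathbf x)=\frac1{4\pi^2}\int_{\|\omega\|=1}\operatorname{Re}G_\omega'(\omega^\top\mathbf x+iy)\,d\omega .
$$

Suppose $C$ contains the disk of radius $\delta$ about $\mathbf x$, and put $x_\omega=\omega^\top\mathbf x$. Then $[x_\omega-\delta,x_\omega+\delta]\subset I_\omega$. The bounded harmonic function $\operatorname{Re}G_\omega$ is the Poisson integral of its boundary values. With $\chi_y(s)=y/\{\pi(s^2+y^2)\}$, we obtain

$$
\operatorname{Re}G'_\omega(x_\omega+iy)=\int_0^\infty|\chi_y'(s)|\operatorname{Re}\{G_\omega(x_\omega+s)-G_\omega(x_\omega-s)\}\,ds\ge-4\chi_y(\delta),
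$$

since the integrand is nonnegative for $s\le\delta$ and $|G_\omega|\le2$. Letting $y\downarrow0$ shows that $q\ge0$ almost everywhere in the interior of $C$. The boundary of $C$ is a null set, so $q$ is a probability density. □
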